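# Nonconvex Optimization in Random Order with a Replay Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training pipelines read their $n$ examples in shuffled passes, and may keep some of them in a buffer for reuse. The optimal methods for nonconvex finite sums instead sample with replacement, and find an $\varepsilon$-stationary point after $O(n+\sqrt n/\varepsilon^2)$ reads. Replaying stored data can simulate such sampling. How large must the buffer be?

We determine the trade-off up to absolute constants. With a buffer of $M$ examples, random reshuffling needs $(n/M)^{1/4}$ times as many reads as random access under mean-squared smoothness, and $(n/M)^{1/6}$ times as many under individual smoothness. For a fixed adversarial order the factor is $(n/M)^{1/2}$. Hence no sublinear buffer recovers the with-replacement rate. The lower bounds apply in high dimension to all randomized algorithms, even when queries to buffered examples are free.

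## 1 Introduction

Random order is how most models are trained. To minimize $F=\frac1n\sum_i f_i$, one permutes the components, reads them in sequence, and repeats. The complexity theory of the problem mostly assumes random access. There, SPIDER and PAGE find an $\varepsilon$-stationary point with $O(n+\sqrt n\,L\Delta/\varepsilon^2)$ component gradients, where $L$ is the smoothness and $\Delta$ the initial gap (Fang et al., 2018; Li et al., 2021). This is optimal under mean-squared smoothness (Zhou and Gu, 2019) and under individual smoothness (Peng et al., 2026).

For shuffled variance reduction, the best published guarantee we know of is $O(nL\Delta/\varepsilon^2)$, the cost of gradient descent (Malinovsky et al., 2023; Medyakov et al., 2026). These works leave open whether sequential access can match random access.

Bernasconi et al. (2025) study the analogous question for online learning. They observe that the birthday paradox distinguishes random-order data from i.i.d. data. They then recover i.i.d. regret rates by storing the past and resampling from it. In multi-pass optimization, storing the whole past amounts to random access. We therefore ask: *how many passes are needed if only $M$ examples can be stored?*

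### 1.1 Our Results

For $M$ up to a small constant fraction of $n$, and $\varepsilon$ small enough that more than one pass is needed, the optimal number of reads is
$$\Theta\Big(\sqrt n\,\frac{L\Delta}{\varepsilon^2}\cdot\text{overhead}\Big),$$
where the overhead is as follows.

| Order | Smoothness | Overhead |
|---|---|---|
| Reshuffled every pass | individual | $(n/M)^{1/6}$ |
| Reshuffled every pass | mean-squared | $(n/M)^{1/4}$ |
| Fixed, adversarial | either | $(n/M)^{1/2}$ |

**Lower Bound.** The first two lower bounds hold for every way of ordering the passes, including orders chosen adaptively by the learner (Theorem 3.7). The learner may use any eviction rule, query buffered components adaptively, and remember every answer.

**Upper Bound.** A version of SPIDER that corrects its bias by replay attains both rates (Theorem 4.2). The case $M=1$ is ordinary shuffling.

**Discussion.** For every sublinear buffer, random order lies strictly between random access and adversarial order (Theorem 5.1). Reshuffling is worth as much as enlarging the buffer from $M$ to $\sqrt{nM}$, or to $n^{2/3}M^{1/3}$ under individual smoothness.

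### 1.2 Our Techniques

**A Birthday Test inside the Objective.** Bernasconi et al. use collisions to make one algorithm fail. We put the test in the loss function, so that it constrains every algorithm. To descend, the learner must first commit to a large set $I$ of components it has already read. It must then query many members of $I$ again, along directions that depend on all of $I$. Sampling with replacement supplies these repetitions. Within one pass, only the buffer does.

**Forcing a Commitment.** The difficulty is that a large gradient requires a direction shared by many components, while a commitment requires directions private to each. We move from the first geometry to the second in logarithmically many levels. A linear coupling of the levels would reveal the directions of unread components. However, it pushes those directions only towards negative coefficients. Taking a Moreau envelope over the cone of nonnegative coefficients removes the leak exactly.

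**Simulating the Past.** Fresh data represent only the unread components. Following the Simulation template of Bernasconi et al., we represent the others by i.i.d. samples from the past. Drawing their positions in advance keeps the storage small.

### 1.3 Further Related Work

**Sampling without Replacement.** Shamir (2016) analyzes variance reduction without replacement for least squares, and Mishchenko et al. (2020) analyze reshuffled SGD. Lee et al. (2017) turn a random partition of the data into i.i.d. samples by storing a few extra examples.

**Reusing Buffered Data.** Data echoing (Choi et al., 2019; Agarwal et al., 2020) and minibatch-prox (Wang et al., 2017) take several steps on stored examples. The guarantees in these works concern convex stochastic optimization.

**Oracle Lower Bounds.** Chains of hidden directions, random rotations and soft projections are standard (Woodworth and Srebro, 2016; Carmon et al., 2020). Objectives whose iterates encode the examples already seen appear in Koren et al. (2022).

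## 2 Model

We write $|\cdot|$ for the Euclidean norm. For $p\in[2,\infty]$, functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ are *$(L,p)$-smooth* if
$$\Big(\frac1n\sum_i|\nabla f_i(x)-\nabla f_i(x')|^p\Big)^{1/p}\le L|x-x'|\qquad\text{for all }x,x'.$$
Mean-squared smoothness is $p=2$, and individual smoothness is $p=\infty$. An *instance* is such a family with $F(0)-\inf F\le\Delta$.

Time is divided into *epochs* of $n$ steps. One component arrives at each step, and each component arrives once per epoch. Under *random reshuffling*, the orders are independent uniform permutations.

At each step the *buffer* holds at most $M\le n$ components: the arriving one, and a subset of the previous buffer chosen by the learner. The learner may adaptively query values and gradients of buffered components. Its other memory is unrestricted. It succeeds if its output $\hat x$ satisfies $\mathbb E|\nabla F(\hat x)|\le\varepsilon$.

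Throughout,
$$\rho=1-\frac1p,\qquad \theta=\frac{\rho}{1+2\rho},\qquad H=\sqrt M\Big(\frac nM\Big)^{\theta}.$$
Thus $\theta=1/4$ for $p=2$ and $\theta=1/3$ for $p=\infty$. We prove that the optimal number of epochs is of order $L\Delta/(H\varepsilon^2)$. The symbols $c,C$ denote positive absolute constants that may change between lines.

## 3 A Separation between Random Access and Random Order

In this section, we build an instance with $K$ stages, constant smoothness, and gap $O(KH)$. Its gradient is bounded below until the last stage opens, and each stage takes an epoch to open.

### 3.1 The Instance

Assume $\Gamma:=2\cdot10^6M\le n$, and set
$$s=\Gamma\lfloor(n/\Gamma)^{2\theta}\rfloor,\qquad m=\lfloor n/s\rfloor,\qquad h=\sqrt s,\qquad \ell=1+\lceil\log_2m\rceil .$$
Since $(1-2\theta)\rho=\theta$, we have
$$n/2\le sm\le n,\qquad \max\{10^3,\,n^{1/4}/2\}\le h\le CH,\qquad m^\rho\sqrt\Gamma\le3h.\tag{1}$$

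Split the first $sm$ indices into $s$ *classes* of size $m$. Split the classes evenly into $\Gamma$ *groups*, and let $\gamma(i)$ be the group of $i$. A *word* is a set $I\subseteq[sm]$ with at most one index per class and $|I|\ge s/4$.

**Cutoffs.** Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[1,\infty)$, and $\psi'\le3$. Fix a smooth, concave, nondecreasing $\sigma$ with $\sigma(t)=t$ on $[0,1]$ and $\sigma=2$ on $[3,\infty)$. The map
$$S_r(u)=r\,\sigma(|u|/r)\,u/|u|$$
is the identity for $|u|\le r$, and has norm in $[r,2r]$ otherwise. In every dimension,
$$\|DS_r\|\le1,\qquad\|D^2S_r\|\le C/r,\qquad DS_r(u)u=\beta S_r(u)\ \text{ for some }\beta\in[0,1].\tag{2}$$

**Hidden Letters.** A stage has blocks of variables $x_{c,j}$ ($c\in[s]$, $0\le j\le\ell$), $y$ and $z$, each in $\mathbb R^D$. Each block contains hidden vectors, called *letters*.

- Block $x_{c,j}$ has a letter $a_{i,j}$ for each $i$ in class $c$, with $\langle a_{i,j},a_{i',j}\rangle=\mathbf 1\{i=i'\}+\lambda_j$. Here $\lambda_j=2^{-j}$ for $j<\ell$, and $\lambda_\ell=0$.
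- Block $y$ has orthonormal letters $e_I$, one per word.
- Block $z$ has orthonormal letters $e_{I,\gamma}$, one per word and group.

The letters of each block are rotated uniformly at random, independently across blocks and stages. We write $y_I=\langle y,e_I\rangle$ and $z_{I,\gamma}=\langle z,e_{I,\gamma}\rangle$. A superscript $k$ indicates the stage, and $X$ is the vector of all variables.

Let $d_0$ be the total number of letters and $\mathcal K$ the cone they generate. Any two vectors of $\mathcal K$ have nonnegative inner product. For $\omega$ in the span of the letters, let $\iota(\omega)$ be the sum of its coefficients. The Gram matrix dominates the identity, so $|\iota(\omega)|\le\sqrt{d_0}\,|\omega|$.

We use $C'$ for quantities that may depend on $n,M,K$, but not on $D$ or the rotations.

**The Shared Term.** Let $T_j$ be the linear map $a_{i,j-1}\mapsto a_{i,j}$. We have
$$\Big|\sum_iu_ia_{i,j}\Big|^2=|u|^2+\lambda_j\Big(\sum_iu_i\Big)^2$$
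within a class, and $\lambda_{\ell-1}\le1/m$. Hence $|x|/\sqrt2\le|T_jx|\le|x|$. Put $r_j=(\ell+1-j)^{-2}$, $x_0=(x_{c,0})_c$, and
$$v_{c,j}=S_1(x_{c,j}/r_j),\qquad\tilde x=S_{20h}(x_0),\qquad\tilde y=S_h(y),\qquad\tilde z=S_{100h}(z).$$
If $u_i$ is the coefficient of $a_{i,\ell}$, define
$$\Phi=\prod_c(1+|x_{c,\ell}|^2)^{-1/2}\sum_I\Big(\prod_{i\in I}u_i\Big)e_I .$$
On the span of the letters, let
$$R(\omega)=\frac{|\omega|^2}{20h}-\sum_{\text{stages}}\Bigg[\frac1h\sum_{c}\sum_{j=1}^{\ell}r_j\langle T_jv_{c,j-1},v_{c,j}\rangle+\frac{\langle\Phi,S_1(y)\rangle}{10}+\sqrt{1+|\tilde y|^2}\Bigg].$$
We call the three bracketed terms the *chain*, the *merge* and the *growth*. For a large absolute constant $b$ and a small $\eta>0$, define on the whole space
$$E(X)=\min_{\omega\in\mathcal K}\Big\{R(\omega)+\eta\,\iota(\omega)+\frac b2|X-\omega|^2\Big\}.\tag{3}$$

**The Private Terms.** The *spread* of a stage is
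$$q=\Big(\frac1\Gamma\sum_I\Big(\sum_\gamma\tilde z_{I,\gamma}\Big)^2\Big)^{1/2}.$$
It is $1$-Lipschitz in $z$. The stage is *closed* if $q<h$. Let $\alpha^1=1$ and $\alpha^{k+1}=\psi(q^k/h)$, and let $\phi(u,u')=uu'\,\psi((u^2+u'^2)/\eta^2)$. For $i\le sm$, define
$$w_i=-\frac n{sm}\sum_{k=1}^K\Bigg[h\,\alpha^k\langle a^k_{i,0},\tilde x^k\rangle+\frac{m\sqrt\Gamma}{h}\sum_{I\ni i}\phi\big(\tilde y^k_I,\tilde z^k_{I,\gamma(i)}\big)\Bigg],$$
and let $w_i=0$ for $i>sm$. We call the two terms the *pull* and the *gate*. The components are $f_i=E+w_i$, so $F=E+W$ with $W=\frac1n\sum_iw_i$.

Replacing $\phi(u,u')$ by $uu'$ turns $W$ into
$$W_0=-\frac1h\sum_k\Big[\alpha^k\sum_c\langle\bar a^k_c,\tilde x^k\rangle+\sum_{I,\gamma}\pi_{I,\gamma}\,\tilde y^k_I\,\tilde z^k_{I,\gamma}\Big].$$
Here $\bar a_c$ is the mean of $a_{i,0}$ over class $c$, and $\pi_{I,\gamma}=\sqrt\Gamma\,|I\cap\gamma|/s$. These satisfy
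$$1\le|\bar a_c|\le\sqrt2,\qquad0\le\pi_{I,\gamma}\le\Gamma^{-1/2},\qquad\sum_\gamma\pi_{I,\gamma}\ge\sqrt\Gamma/4.\tag{4}$$
So each pull of $W_0$ has absolute value at most $57h$, and gradient at most $\sqrt2$ in $x_0$. Each gate has gradient at most $2$ in $z$ and at most $200$ in $y$.

The following lemma is proved in Appendix A.

**Lemma 3.1.** *For sufficiently small $\eta$, independent of $D$, the following hold.*

1. *$\Phi$ is $1$-Lipschitz and $\nabla R$ is $C$-Lipschitz.*
2. *The family $(w_i)$ is $(C,p)$-smooth, and $|\nabla W-\nabla W_0|\le C'\eta$. The gradient of $W$ in any one stage has norm at most $C$.*
3. *$F(0)-\inf F\le CKh$.*

*These constants do not depend on $b$.*

Take $b$ at least twice the Lipschitz constant of $\nabla R$. Then (3) is strongly convex, its minimizer $\omega^+(X)$ is $2$-Lipschitz, and $\nabla E(X)=b(X-\omega^+)$. In particular, $(f_i)$ is $(C,p)$-smooth. For every direction $u$ feasible for $\mathcal K$ at $\omega^+$, optimality gives
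$$\langle\nabla E(X),u\rangle\le\langle\nabla R(\omega^+),u\rangle+\eta\,\iota(u).\tag{5}$$

### 3.2 Closed Stages Have Large Gradient

We first work on the cone.

**Lemma 3.2.** *Suppose stage $K$ is closed at $\omega\in\mathcal K$. Then some feasible unit direction $u$, supported on one stage, satisfies $\langle\nabla(R+W_0)(\omega),u\rangle\le-1/25$.*

*Proof.* Consider the first closed stage, which has $\alpha=1$. Each case below assumes that the earlier cases do not apply. A term's contribution is its derivative along $u$, with the sign it has in $R+W_0$.

*Case 1: $|x_0|>20h$.* Take $u=-x_0/|x_0|$. The quadratic contributes at most $-2$, and the pull at most $\sqrt2$. By (2), the chain contributes at most $4s/(h|x_0|)\le1/5$.

*Case 2: $|z|>100h$.* Take $u=-z/|z|$. The quadratic contributes at most $-10$, and the gate at most $2$. By (2) and $t\psi'(t)\le3$, the next stage's pull contributes at most $57h\cdot3/|z|\le2$.

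*Case 3: at least $s/4$ classes have a level $j$ with $|x_{c,j}|<r_j$.* For each such class, take the first such level. In that block, let $u_c$ be the unit vector along $\bar a_c$ if $j=0$, and along $T_jv_{c,j-1}$ otherwise. It lies in $\mathcal K$.

The saturations of this block have identity derivative. So along $u_c$, the pull (if $j=0$) or the $j$-th chain term contributes at most $-1/(\sqrt2h)$. The next chain term, if any, contributes at most $0$, because inner products in $\mathcal K$ are nonnegative. The quadratic contributes at most $1/(10h)$. These sum to at most $-1/(2h)$.

Let $u$ be the normalized sum of the $u_c$. The terms above contribute at most $-\sqrt{s/4}/(2h)=-1/4$. The merge contributes at most $1/5$.

*Case 4: $|y|<1$.* At least $3s/4$ classes have $|x_{c,\ell}|\ge1$. Consider $s$ independent Bernoulli variables with means $|x_{c,\ell}|^2/(1+|x_{c,\ell}|^2)$. Then $|\Phi|^2$ is the probability that their average is at least $1/4$. This average lies in $[0,1]$ and has mean at least $3/8$, so $|\Phi|^2\ge1/6$.

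Move $y$ along $u=\Phi/|\Phi|$. The merge contributes at most $-1/(10\sqrt6)$, and the quadratic at most $10^{-4}$. The growth and the gate contribute at most $0$.

*Case 5: $1\le|y|<h$.* Take $u=y/|y|$. The growth contributes at most $-1/\sqrt2$, and the quadratic at most $1/10$. The merge and the gate contribute at most $0$.

*Case 6: $|y|\ge h$.* Move $z$ along $u_{I,\gamma}=y_I/(|y|\sqrt\Gamma)$. By (4), the gate contributes at most $-1/4$. The quadratic contributes $\langle z,u\rangle/(10h)\le q/(10h)\le1/10$. The spread does not decrease, so the next pull contributes at most $0$.

In every case the total is at most $-1/25$. ∎

**Lemma 3.3.** *For a sufficiently large absolute constant $b$ and sufficiently small $\eta$, every $X$ with $q^K\le h/2$ satisfies $|\nabla F(X)|\ge1/50$.*

*Proof.* We may assume $|\nabla F(X)|\le1$. Since $b(X-\omega^+)=\nabla F(X)-\nabla W(X)$, the points $X$ and $\omega^+$ differ by at most $C/b$ in each stage. Hence stage $K$ is closed at $\omega^+$. Take the direction $u$ of Lemma 3.2 at $\omega^+$.

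The gradient of $W$ in one stage is $C$-Lipschitz, and depends only on that stage and its two neighbors. By (5),
$$\langle\nabla F(X),u\rangle\le\langle\nabla(R+W_0)(\omega^+),u\rangle+C/b+C'\eta\le-1/50.\qquad∎$$

We now fix $b$ and $\eta$. A last modification, justified in Appendix B, makes very large queries useless.

**Lemma 3.4.** *There is a radius $\Lambda$, independent of $D$ and the rotations, such that the functions*
$$\hat f_i(X)=f_i(S_\Lambda X)+(|X|-\Lambda)_+^2$$
*are $(C,p)$-smooth. Their average $\hat F$ has gap at most $CKh$, and $|\nabla\hat F(X)|\ge1$ whenever $|X|>\Lambda$.*

A query to $\hat f_i$ can be answered by one query to $f_i$ at a point of norm at most $2\Lambda$.

### 3.3 What the Learner Can Discover

Consider a step of epoch $k\le K$. Let $U$ be the set of indices that have been in the buffer so far during this epoch. Declare all letters of stages before $k$ *known*, and all letters of stages after $k$ *unknown*. In stage $k$, the known letters are:

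- $a_{i,j}$, for $i\in U$ and every $j$;
- $e_I$, for $I\subseteq U$;
- $e_{I,\gamma}$, if at some step of this epoch so far we had $I\subseteq U$ while a member of $I\cap\gamma$ was in the buffer.

Known letters remain known. The next claim is the birthday test.

**Claim 3.5.** *For each word $I$, at most $2M$ letters $e_{I,\gamma}$ of stage $k$ are known.*

*Proof.* Let $t_0$ be the first step of the epoch at which $I\subseteq U$. Suppose $i\in I$ is in the buffer at or after $t_0$. Then either $i$ is in the buffer at $t_0$, or it arrives later. In the second case it belonged to $U$ before its only arrival in this epoch, so it was carried over from the previous epoch. Each case covers at most $M$ indices. ∎

Let $P$ be the orthogonal projection onto the span of the known letters. For an unknown letter $a$, put $a^\perp=a-Pa$. Call $X$ *blind* if $|\langle X,a^\perp\rangle|\le\xi$ for every unknown letter $a$, where
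$$\xi=\min\Big\{\frac{\eta}{4b(m+1)},\ \frac1{\sqrt{d_0}}\Big\}.$$

**Lemma 3.6.** *If $X$ is blind, then $q^{k'}<h/2$ for all $k'\ge k$. Moreover, for every buffered $i$, the value and gradient of $f_i$ at $X$ can be computed from $X$ and the known letters.*

*Proof.* *Spread.* Unknown letters in the $y$ and $z$ blocks satisfy $a^\perp=a$. Claim 3.5 and Cauchy–Schwarz give
$$q^{k'}\le200h\sqrt{2M/\Gamma}+\xi\sqrt{d_0}\le h/5+1<h/2.$$

*Private terms.* The pulls of stages after $k$ therefore vanish near $X$. The other pulls of $w_i$ involve only known letters. Since $i$ is buffered, the two letters in each summand of its gates are either both known or both unknown. In the second case both arguments of $\phi$ have absolute value at most $\eta/4$, so the summand vanishes near $X$.

*Shared term.* Let $a=a_{i',j}$ be unknown. Let $V$ be the set of indices whose letters are known in its block; this set does not depend on $j$. The Gram matrix gives
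$$Pa=\kappa_j\sum_{i''\in V}a_{i'',j},\qquad\kappa_j=\frac{\lambda_j}{1+\lambda_j|V|}.\tag{6}$$
So for every unknown letter $a$, the vector $Pa$ is a nonnegative combination of known letters, of total weight at most $m/(m+1)$.

We claim that for every $\omega$ in the cone of known letters and every unknown letter $a$,
$$\langle\nabla R(\omega),a^\perp\rangle\ge0.\tag{7}$$
Along $a^\perp$, squared block norms have zero derivative, and the saturation of the block moves by a positive multiple of $a^\perp$. So the quadratic and the growth contribute $0$.

The merge also contributes $0$. If $a=e_I$, then $\Phi$ has no $e_I$ component. If $a=a_{i',\ell}$, the derivative of $\Phi$ is supported on words containing $i'$, where $y$ vanishes.

It remains to consider the chain, for $a=a_{i',j}$. The $j$-th term contributes $0$, because $T_jv_{c,j-1}$ lies in the known span. For the $(j+1)$-st term, (6) gives
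$$T_{j+1}a^\perp=a_{i',j+1}^\perp-(\kappa_j-\kappa_{j+1})\sum_{i''\in V}a_{i'',j+1}.$$
Since $\kappa_j\ge\kappa_{j+1}$, this vector has nonpositive inner product with $v_{c,j+1}$. The chain enters $R$ with a minus sign, which proves (7).

Now let $\omega^\circ$ minimize (3) over the cone of known letters, and put $G=\nabla R(\omega^\circ)+b(\omega^\circ-X)$. Optimality gives $\langle G,a'\rangle\ge-\eta$ for every known letter $a'$. For an unknown letter $a$, (6) and (7) give
$$\langle G,a\rangle+\eta=\langle G,a^\perp\rangle+\langle G,Pa\rangle+\eta\ \ge\ -b\xi+\frac\eta{m+1}>0 .$$
Thus $\omega^\circ$ satisfies the optimality conditions on all of $\mathcal K$, so $\omega^+=\omega^\circ$. This point determines $E(X)$ and $\nabla E(X)$. ∎

We can now prove the lower bound.

**Theorem 3.7.** *Let $p\in[2,\infty]$, $M\le cn$, and $K=\lfloor cL\Delta/(H\varepsilon^2)\rfloor\ge1$. For every $Q$ there is a dimension in which the following holds. Every randomized learner with buffer size $M$, at most $K$ epochs and at most $Q$ queries has $\mathbb E|\nabla F(\hat x)|>\varepsilon$ on some instance. This remains true if the learner chooses the order of each epoch adaptively.*

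*Proof.* Run the learner on $(\hat f_i)$, and treat its output as one more query. Consider a surrogate oracle that always answers as in the proof of Lemma 3.6. It minimizes (3) over the known cone, and drops the pulls of later stages and the gate summands with unknown letters.

In the surrogate run, the history determines which letters become known, and the answers depend only on those letters. Condition on the history and the known letters. By induction on time, the law of the remaining letters of a block is invariant under rotations that fix its known letters. So each $a^\perp$ is uniform on a sphere of radius at most $\sqrt2$, in a space of dimension at least $D-d_0$.

Each query to $f_i$ has norm at most $2\Lambda$. By Markov's inequality and a union bound, some query fails to be blind with probability at most
$$\frac{8(Q+1)\,d_0\Lambda^2}{\xi^2(D-d_0)}.$$
This is at most $1/2$ for large $D$. When all queries are blind, the true and surrogate runs coincide. Lemmas 3.3, 3.4 and 3.6 then give $|\nabla\hat F(\hat x)|\ge1/50$.

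Finally, let $C_1$ be the smoothness constant of $(\hat f_i)$ and $\mu=200C_1\varepsilon/L$. The functions $(L\mu^2/C_1)\hat f_i(\cdot/\mu)$ are $(L,p)$-smooth. By (1) their gap is at most $CKH\varepsilon^2/L\le\Delta$. On them, the output has gradient norm at least $4\varepsilon$ with probability at least $1/2$. Some fixed choice of the rotations therefore gives expectation at least $2\varepsilon$. ∎

## 4 A Matching Template: Replay-SPIDER

In this section, we match Theorem 3.7 under random reshuffling. We start from the recursive estimator and normalized steps of SPIDER. The birthday paradox suggests the scale. A run of $N$ steps uses $N^2$ i.i.d. draws, which contain about $N^4/n$ repetitions, so storing them all allows $N\approx(nM)^{1/4}$. For $p>2$ we do better by replaying fewer examples with larger weights.

Set
$$J=\lfloor\sqrt M\rfloor,\qquad g=\lfloor(n/M)^\theta\rfloor,\qquad N=Jg,\qquad\delta=\frac{\varepsilon}{12L}.$$
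Then $H/4\le N\le H\le\sqrt n$, and
$$g\,(N^2/n)^\rho\le(n/M)^{\theta-(1-2\theta)\rho}=1.\tag{8}$$

> **Replay-SPIDER** (one phase, starting from $x_0$)
>
> **First epoch.** Compute $v_0=\nabla F(x_0)$.
>
> **Second epoch.** Let $B_t$ be the $t$-th batch of $N$ arrivals, let $P_t=B_1\cup\dots\cup B_{t-1}$, and let $\tau(i)$ be the batch containing $i$. For $t=1,\dots,N$:
>
> 1. **Move.** Set $x_t=x_{t-1}-\delta v_{t-1}/|v_{t-1}|$, or stay put if $v_{t-1}=0$.
> 2. **Read fresh data.** With $d_i^t=\nabla f_i(x_t)-\nabla f_i(x_{t-1})$, set
> $$v_t=v_{t-1}+\Big(1-\frac{|P_t|}n\Big)\frac1N\sum_{i\in B_t}d_i^t.$$
> 3. **Simulate the past.** If $g$ divides $t$ and $1<t<N$, take $i_1,\dots,i_J$ i.i.d. uniform on $P_t$. With $u_i=\nabla f_i(x_t)-\nabla f_i(x_{\max\{t-g,\tau(i)\}})$, add $\frac{|P_t|}{nJ}\sum_ju_{i_j}$ to $v_t$.
>
> The next phase starts from $x_N$.

The stream positions used in step 3 are drawn before the epoch, and those components are kept when they arrive. The buffer therefore holds at most $J(J-1)+1\le M$ components. Each epoch uses $O(n)$ queries.

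**Lemma 4.1.** *For $0\le t<N$, we have $\mathbb E|v_t-\nabla F(x_t)|\le(1+\sqrt2)L\delta$.*

*Proof.* Write $\|u\|_p=(\frac1n\sum_i|u_i|^p)^{1/p}$. For $|P|\le N^2$, Hölder's inequality and (8) give
$$\frac1n\sum_{i\in P}|u_i|\le\frac{\|u\|_p}g,\qquad\frac{|P|}{n^2}\sum_{i\in P}|u_i|^2\le\frac{\|u\|_p^2}{g^2}.\tag{9}$$
Split each true increment into an unread part and a past part:
$$\nabla F(x_t)-\nabla F(x_{t-1})=\frac1n\sum_{i\notin P_t}d_i^t+\frac1n\sum_{i\in P_t}d_i^t .$$
In the analysis, we reveal replay positions only when they are used. They do not affect earlier iterates.

Given the history, $x_t$ is fixed and $B_t$ is a uniform $N$-subset of the unread indices. So step 2 estimates the unread part without bias, with variance at most $L^2\delta^2/N$.

In step 3, $u_i$ is the sum of $d_i^{t'}$ over those $t'\in(t-g,t]$ with $i\in P_{t'}$. Setting $u_i=0$ outside $P_t$, we get $\|u\|_p\le gL\delta$. So step 3 estimates the sum of the last $g$ past parts without bias. By (9), its variance is at most $L^2\delta^2/J$.

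These estimation errors are martingale differences, with total variance at most $2L^2\delta^2$. At any time, at most $g$ past parts remain uncorrected. By (9), each has norm at most $L\delta/g$. ∎

**Theorem 4.2.** *Under random reshuffling, run Replay-SPIDER from $0$ for $\lceil24L\Delta/(N\varepsilon^2)\rceil$ phases. Output a uniformly random point among the iterates $x_0,\dots,x_{N-1}$ of all phases. Then $\mathbb E|\nabla F(\hat x)|\le\varepsilon$, and the number of epochs is $O(1+L\Delta/(H\varepsilon^2))$.*

*Proof.* The function $F$ is $L$-smooth, so
$$F(x_{t+1})\le F(x_t)-\delta|\nabla F(x_t)|+2\delta|v_t-\nabla F(x_t)|+L\delta^2/2 .$$
Sum this over all $T\ge24L\Delta/\varepsilon^2$ moves and apply Lemma 4.1. We obtain
$$\mathbb E|\nabla F(\hat x)|\le\frac\Delta{\delta T}+6L\delta\le\varepsilon.\qquad∎$$

**Corollary 4.3.** *Let $M\le cn$ and $L\Delta/\varepsilon^2\ge CH$. The optimal dimension-free number of reads under random reshuffling is*
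$$\Theta\Big(\frac{n^{3/4}}{M^{1/4}}\cdot\frac{L\Delta}{\varepsilon^2}\Big)\ \text{ for }p=2,\qquad\Theta\Big(\frac{n^{2/3}}{M^{1/6}}\cdot\frac{L\Delta}{\varepsilon^2}\Big)\ \text{ for }p=\infty .$$

## 5 Replay in the Fixed-Order Input Model

To measure what reshuffling contributes, suppose now that every epoch has the order $1,\dots,n$.

**Theorem 5.1.** *For every $p\in[2,\infty]$, $O(1+L\Delta/(\sqrt M\varepsilon^2))$ epochs suffice in fixed order. If $M\le cn$, then $\lfloor cL\Delta/(\sqrt M\varepsilon^2)\rfloor$ epochs do not suffice, in the sense of Theorem 3.7.*

*Proof.* *Upper bound.* In each epoch, compute $\nabla F(x_0)$ and store $J(J-1)$ components whose indices are drawn i.i.d. uniformly in advance. At the end of the epoch, make $J$ normalized moves. Between moves, update $v_t$ by the mean of $d_i^t$ over $J$ unused draws. The error has variance at most $L^2\delta^2$, and the proof of Theorem 4.2 applies.

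*Lower bound.* Reset $\Gamma=2\cdot10^7M$, $m=\lfloor n/\Gamma\rfloor$ and $h=\sqrt\Gamma$. The groups are now $\Gamma$ consecutive intervals of $m$ indices. Stage $k\le K$ is one block $z^k\in\mathbb R^D$, with random orthonormal letters $e^k_\gamma$. Put
$$\tilde z^k=S_{200h}(z^k),\qquad\bar e^k=\frac1h\sum_\gamma e_\gamma^k,\qquad q^k=\langle\bar e^k,\tilde z^k\rangle,$$
and define $\alpha^k$ as before. Let
$$f_i=\frac{|X|^2}{20h}-\mathbf 1\{i\le\Gamma m\}\frac n{\Gamma m}\sum_k\alpha^k\big(400h+h\langle e^k_{\gamma(i)},\tilde z^k\rangle\big).$$
By (2), each $f_i$ is $C$-smooth. The average is $F=|X|^2/(20h)-\sum_k\alpha^k(400h+q^k)$. Since $|q^k|\le400h$, its gap is at most $800Kh$.

Suppose $q^K<h$, and take the first $k$ with $q^k<h$. If $|z^k|>200h$, the derivative of $F$ along $-z^k/|z^k|$ is at most $-20+1+12$. Otherwise, its derivative along $\bar e^k$ is at most $1/10-1$. So $|\nabla F|\ge9/10$.

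Divide time into periods of $mM\ge cn$ steps. In period $k$, declare known all letters of earlier stages, and the $e^k_\gamma$ of groups represented in the buffer so far during this period. There are at most $3M$ such groups.

Suppose a query has all unknown coordinates of its saturated blocks at most $1/h$ in absolute value. Then for $k'\ge k$,
$$q^{k'}\le400h\sqrt{3M/\Gamma}+1<h/2,$$
so the answer depends only on known letters. The coupling in Theorem 3.7 shows that after $K$ periods the output has $q^K<h$ with probability at least $1/2$. The same rescaling gives $K=\Theta(L\Delta/(\sqrt M\varepsilon^2))$. ∎

## 6 Conclusion and Further Directions

We have determined how buffer size trades against passes for smooth nonconvex finite sums. Replay improves the rate polynomially in $M$, but reaches the random-access rate only when $M$ is linear in $n$.

The instance of Section 3 has dimension exponential in a power of $n$, and we do not know the trade-off in moderate dimension. Theorem 3.7 also applies when the data are shuffled only once, whereas Theorem 4.2 needs fresh permutations. The trade-off for a single shuffle with a buffer is not settled here.

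## Appendix A: Proof of Lemma 3.1

*Part 1.* Let $\nu(u)=(1,u)/\sqrt{1+|u|^2}$. This map takes unit values, is $1$-Lipschitz, and has bounded second derivative. The map $\Phi$ is a coordinate projection of $\bigotimes_c\nu(x_{c,\ell})$.

Differentiate the tensor product along $(u_c)_c$. The derivative of each factor is orthogonal to that factor. So the first derivative is a sum of orthogonal terms, and has squared norm at most $\sum_c|u_c|^2$.

In the second derivative, the terms with one factor differentiated twice have total norm at most $C\sum_c|u_c|^2$. The mixed terms are orthogonal for distinct unordered pairs, so their sum has squared norm at most $4\sum_{c<c'}|u_c|^2|u_{c'}|^2$. Hence $\|D^2\Phi\|\le C$.

By (2), the merge and the growth have bounded Hessians. The $j$-th chain term has Hessian norm at most
$$\frac{Cr_j}{h\,r_{j-1}^2}\le\frac{C\ell^2}h\le C,$$
by (1). Each block appears in a bounded number of terms, so $\nabla R$ is $C$-Lipschitz.

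*Part 2.* Since $\psi$ vanishes near $0$, the function $\alpha^k$ is smooth. Its first and second derivatives are bounded by $C/h$ and $C/h^2$. With (2) and $|\tilde x|\le40h$, this bounds the Hessian of every pull of $w_i$ by $C$. Different pulls use disjoint blocks.

The function $\phi$ has bounded Hessian and zero gradient at the origin. Consider one stage and write $Y=(\tilde y,\tilde z)$, so $|Y|\le Ch$. Let $\Pi_i$ project onto the letters $e_I$ and $e_{I,\gamma(i)}$ with $I\ni i$. Applied to a direction $u$, the Hessian of the gate of $w_i$ has norm at most
$$\frac{Cm\sqrt\Gamma}h\Big(|\Pi_i\,DY\,u|+\frac{|\Pi_iY|}h\,|u|\Big).$$

The maximum of this quantity over $i$ is at most $Cm\sqrt\Gamma\,|u|/h$. Words have at most $s$ members, so $\sum_i\Pi_i\preceq s\,\mathrm{Id}$. Its root mean square over $i$ is therefore at most $C\sqrt{m\Gamma}\,|u|/h$. Both bounds extend to the sum over stages, since different gates use disjoint blocks. Interpolation and (1) bound the $p$-mean by
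$$Cm^{\rho}\sqrt\Gamma\,|u|/h\le C|u|.$$
Integrating along segments, with Minkowski's inequality, proves $(C,p)$-smoothness.

The gradients of $\phi(u,u')$ and $uu'$ differ by at most $C\eta$, so $|\nabla W-\nabla W_0|\le C'\eta$. The bound for one stage follows from the estimates after (4) and $|\nabla\alpha^k|\le3/h$.

*Part 3.* We have $E(0)\le R(0)\le0$ and $W(0)=0$. Since $\sum_jr_j\le2$ and $\iota\ge0$ on $\mathcal K$, we have $E\ge-CKh$. Since $|\phi(u,u')|\le|uu'|$, (4) gives $W\ge-CKh$. ∎

## Appendix B: Proof of Lemma 3.4

Both $\omega^+$ and $-\omega^+$ are feasible directions in (5), and the non-quadratic part of $R$ has bounded gradient. Therefore
$$\langle\nabla E(X),X\rangle\ge b|X-\omega^+|^2+\frac{|\omega^+|^2}{10h}-C'|\omega^+|\ge\frac{|X|^2}{40h}-C'.$$
The gradient of $W$ is also bounded. So for large $\Lambda$, the radial derivative of $F$ is at least $1$ whenever $|X|\ge\Lambda$. For $|X|>\Lambda$, the radial derivative of $\hat F$ is then at least
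$$\sigma'(|X|/\Lambda)+2(|X|-\Lambda)\ge1,$$
provided $\Lambda\ge\sup|\sigma''|$.

Enlarge $\Lambda$ so that it exceeds $\max_i|\nabla f_i(0)|$, which is at most $C'$. By smoothness, the $p$-mean of $|\nabla f_i(S_\Lambda X)|$ is at most $C\Lambda$. Since $\|DS_\Lambda\|\le1$ and $\|D^2S_\Lambda\|\le C/\Lambda$, the chain rule shows that $(\hat f_i)$ is $(C,p)$-smooth. Finally, $\hat F(0)=F(0)$ and $\hat F\ge\inf F$. ∎
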